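\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,bm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\def\qed{\hfill$\diamondsuit$\medskip}
\newcommand{\x}{{\bm x}}
\newcommand{\e}{{\bm\epsilon}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bth}{{\bm\theta}}
\title{Sharp Asymptotics for the $k$-means with Arbitrary Cluster Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A clustering method is clustering consistent if it returns the true partition with probability tending to one. For $n$ observations from $k$ Gaussian clusters of arbitrary sizes in dimension $p=o(\log n)$, Zhang showed that the $k$-means with max-min initialization is clustering consistent when the squared separation of the centers exceeds $32\sigma^2\log n$. We show that the best constant for this method is $12+8\sqrt2$. We then find the threshold over all methods. If $\min(p,\log k)=o(\log n)$ and $k\le n/2$, it is $\sigma^2\max\{8\log n,16\log k,\psi\}$, where $\psi-p\log(1+\psi/p)=2\log n$. A new polynomial-time method that uses only the data and $k$ is clustering consistent above this value. Below it, every method fails in the worst case. Earlier sharp thresholds for unrestricted centers require every cluster to have at least order $n/\log n$ observations, whereas here a cluster may be a single observation. For $p=o(\log n)$, the results extend to unknown and unequal covariance matrices.
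\end{abstract}

\section{Introduction}
\label{sec:introduction}

Clustering divides unlabeled observations into groups, and the $k$-means~\cite{lloyd,macqueen} is its most widely used tool. The groups in a data set can differ greatly in size: a few may hold most of the observations, while others are rare types or single outliers. Zhang~\cite{zhang} studied the recovery of the entire partition in this situation. He started Lloyd's iteration from centroids chosen by the max-min rule and proved clustering consistency, with no condition on the number $k$ of clusters or on their sizes, provided that
\begin{equation}
\label{eq:zhang}
\liminf_{n\to\infty}\frac{d^2}{\sigma^2\log n}>32
\quad\text{and}\quad
p\log\frac{d^2}{p\sigma^2}=o(\log n).
\end{equation}
Here $d$ is the smallest distance between two centers, $\sigma^2$ is the noise variance, and $p$ is the dimension. The aim of this article is to replace~\eqref{eq:zhang} by a condition that is both necessary and sufficient, still without restricting the cluster sizes.

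We make three contributions. The first concerns Zhang's own procedure. His theorem for initial centroids lying in distinct clusters holds with $12+4\sqrt5\approx20.94$ in place of $32$, and his theorem for the max-min rule holds with $12+8\sqrt2\approx23.31$. Neither constant can be lowered.

The second is a lower bound for all methods. For $k\le n/2$, clustering consistency cannot be guaranteed below
\begin{equation}
\label{eq:threshold}
d_*^2=\sigma^2\max\{8\log n,\ 16\log k,\ \psi\},
\qquad\text{where }\psi>0\text{ solves }\ \psi-p\log(1+\psi/p)=2\log n.
\end{equation}
The first term is familiar from balanced mixtures. The other two are caused by small clusters. They exceed the first when $k>\sqrt n$ and when $p$ is larger than about $10.9\log n$, respectively.

The third, which is our main result, is a method that is clustering consistent above $d_*$ whenever $\min(p,\log k)=o(\log n)$. This covers every $k$ in low dimension, and every dimension when $k=n^{o(1)}$. In the setting of~\cite{zhang}, the constant $32$ thus falls to $8$ for $k\le\sqrt n$ and to at most $16$ for every $k$. A new method is needed, because just above the threshold the true partition need not be a fixed point of Lloyd's iteration.

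Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:main} presents the three contributions for spherical clusters. Section~\ref{sec:extension} treats general covariance matrices, and Section~\ref{sec:discussion} discusses what remains open. The proofs are collected in the Appendix.

\section{Related Work}
\label{sec:related}

The early asymptotic theory of the $k$-means, due to MacQueen~\cite{macqueen} and Pollard~\cite{pollard}, concerns the criterion and the centroids. Recovery of the partition itself is known as exact recovery or perfect clustering, and it is called clustering consistency in~\cite{zhang}. Let $n_{\min}$ be the smallest cluster size.

In 2016, Lu and Zhou~\cite{lu} showed that Lloyd's iteration with a spectral start has error rate $\exp\{-(1+o(1))d^2/(8\sigma^2)\}$. This gives exact recovery above $8\sigma^2\log n$, but at that separation their assumptions require $kn/n_{\min}=o(\log n)$. Ndaoud~\cite{ndaoud} found the sharp threshold in every dimension for two clusters whose centers are known to be symmetric about the origin. In 2021, X.~Chen and Yang~\cite{xchen} obtained the threshold $4\sigma^2\{1+\sqrt{1+kp/(n\log n)}\}\log n$ for $k\le c\log n/\log\log n$ clusters of equal sizes, using a semidefinite relaxation. In 2026, J.~Chen and Yang~\cite{jchen} sharpened the guarantee for unequal sizes. Their exact recovery theorem requires $n/n_{\min}$ to be at most a small multiple of $\log n$, so it allows at most logarithmically many clusters, none of them small.

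Methods based on pairwise distances need no balance, but their known guarantees do not identify the constant. Even, Giraud and Verzelen~\cite{even} note that single linkage succeeds when $d^2/\sigma^2$ is a large multiple of $\log n+\sqrt{p\log n}$. They also determine the threshold for balanced clusters up to a constant factor. The max-min rule is the farthest-first traversal of Gonzalez~\cite{gonzalez}. Sufficient conditions for it under Gaussian mixtures are given in~\cite{zhang} and~\cite[Corollary 11.4]{tuan}. The second condition in~\eqref{eq:zhang} implies $p=o(\log n)$ unless $d^2/(p\sigma^2)\to1$ along a subsequence. The proof in~\cite{zhang} does not cover that exception, since its chi-square bound needs $d^2\ge16\sigma^2(p-2)$. We therefore regard $p=o(\log n)$ as the range of that theorem.

Several of our tools have earlier sources. The lower bound reduces clustering to variable selection with a monotone likelihood ratio, for which the optimal selector was studied by Butucea, Mammen, Ndaoud and Tsybakov~\cite{butucea}. Our method resembles Hartigan's leader algorithm~\cite{hartigan} and the one-pass scheme of Bradley, Fayyad and Reina~\cite{bradley}, which summarizes dense groups and retains the other points. Removing Gaussian clusters one ball at a time goes back at least to Arora and Kannan~\cite{arora}. Measuring the errors of Lloyd's iteration relative to each cluster size follows~\cite{lu}.

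\section{Main Result}
\label{sec:main}

We first specify the model. We then determine the limits of the existing method and of all methods, and finally construct a method that reaches the latter limit.

\subsection{Gaussian Mixture Models}

Let $\mathscr C=\{C_1,\dots,C_k\}$ be the true partition of $\{1,\dots,n\}$ into $k\ge2$ nonempty clusters. Write $n_r=|C_r|$, and $z_i=r$ if $i\in C_r$. We observe
\begin{equation}
\label{eq:model}
\x_i=\bmu_{z_i}+\e_i\in\mathbb R^p,\qquad \e_i\sim{\cal N}({\bm 0},{\bm\Sigma}_{z_i})\ \text{independently},\qquad i=1,\dots,n.
\end{equation}
The separation is $d=\min_{r\ne s}\|\bmu_r-\bmu_s\|$. Throughout this section we assume the $k$-means model, in which ${\bm\Sigma}_r=\sigma^2{\bf I}$ for every $r$. All quantities may depend on $n$.

The partition is an unknown fixed parameter, which makes clusters of size one meaningful. Our positive results hold for every sequence of partitions. By conditioning, they also hold for labels drawn from mixing weights, provided that all $k$ components appear in the sample with probability tending to one. Our negative results concern the worst case over fixed partitions.

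\subsection{Clustering Consistency}

We say that an event holds with high probability (whp) if its probability tends to one.

\begin{defn}[\cite{zhang}]
A method with output $\widehat{\mathscr C}$ is clustering consistent if $\widehat{\mathscr C}=\mathscr C$ whp, where partitions are compared without regard to the names of their clusters.
\end{defn}

Lloyd's iteration alternates two steps. It assigns each observation to the nearest centroid, and it moves each centroid to the average of its cell. A centroid with an empty cell stays where it is. We call the initial centroids \emph{seeds}. The \emph{max-min rule} takes a uniformly random observation as the first seed. Each later seed is an observation that maximizes $D(\x)$, the distance from $\x$ to the nearest earlier seed. The method of~\cite{zhang} is Lloyd's iteration from $k$ max-min seeds. The following theorem gives the exact constants in Theorems 1 and 3 of that article.

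\begin{thm}
\label{thm:lloyd}
Assume that $p=o(\log n)$.
\begin{enumerate}
\item[(i)] If $\liminf d^2/(\sigma^2\log n)>12+4\sqrt5$, then whp the following holds for every choice of one seed from each true cluster: the second assignment of Lloyd's iteration and all later ones equal $\mathscr C$.
\item[(ii)] If $\liminf d^2/(\sigma^2\log n)>12+8\sqrt2$, then Lloyd's iteration from max-min seeds is clustering consistent.
\item[(iii)] Both constants are the best possible, even for $p=1$. If either is lowered, there are models satisfying the weakened condition in which whp the iteration never reaches $\mathscr C$. In case (i) this happens for some choice of one seed per cluster, and in case (ii) for the max-min seeds.
\end{enumerate}
\end{thm}

We next turn to arbitrary methods. For given $n,k,p$ and $\sigma$, let $\Theta(\Delta)$ be the set of all partitions and centers with $d\ge\Delta$. Recall $d_*$ from~\eqref{eq:threshold}.

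\begin{thm}
\label{thm:lower}
Let $2\le k\le n/2$ and let $p$ be arbitrary. If $\limsup\Delta/d_*<1$, then
\[
\sup_{\widehat{\mathscr C}}\ \inf_{\Theta(\Delta)}\ \Pr(\widehat{\mathscr C}=\mathscr C)\to0.
\]
The supremum is over all methods, including randomized methods that know $k$, $\sigma$ and $\Delta$.
\end{thm}

Each term of $d_*^2$ corresponds to one kind of error. Below $8\sigma^2\log n$, observations cross the boundary between two large clusters. Below $16\sigma^2\log k$, some pair of singleton clusters looks tighter than some cluster of size two. Below $\sigma^2\psi$, a singleton is hidden among the outermost members of a large cluster.

The gap between Theorems~\ref{thm:lloyd} and~\ref{thm:lower} cannot be closed by better seeds alone.

\medskip
{\it Example 1:} Let $p=\sigma=1$, $R=\sqrt{2\log n}$, and $d^2=c\log n$ with $8<c<10$, so that $2R<d<\sqrt5R$. Take $\lfloor n^{1/5}\rfloor$ widely spaced pairs of clusters. Each pair consists of a cluster of size $n^{4/5+o(1)}$ and a singleton centered at distance $d$ to its right. Then $d_*^2=8\log n<d^2$. Whp, the most negative error among the singletons is $-R/\sqrt5+o(R)$. The large cluster paired with that singleton is independent of this selection, so whp its average error is $o(R)$ and its largest error is $2R/\sqrt5+o(R)$. Its largest observation is then at distance $2R/\sqrt5+o(R)$ from its own cluster average, and at the smaller distance $d-3R/\sqrt5+o(R)$ from the singleton. Thus $\mathscr C$ is not a fixed point of Lloyd's iteration. Every method that returns such a fixed point fails here, including global minimization of the $k$-means criterion.

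\subsection{A New Clustering Method}

Example 1 suggests that a well estimated center should have priority over a poorly estimated one. Our method reads the observations in order and keeps unresolved ones in a waiting set $W$. When $m$ waiting observations are close together, it forms a ball around their average, and this ball absorbs the rest of the cluster. The max-min rule is applied only to the observations still waiting at the end.

Put $m=\lceil\log^3n\rceil$ and $\ell=\log(km)$. For an index set $S$, let $\bar\x_S$ be the average of its observations, and let $B(S)$ be the closed ball with center $\bar\x_S$ and radius $\rho(S)$. The radius and a bandwidth $h$ are computed from the data by one of two rules.

\medskip
{\it Rule A.} Let $\hat d$ be the smallest distance between $k$ max-min seeds of the whole data set. Let $\hat\lambda_S$ be the largest eigenvalue of $|S|^{-1}\sum_{i\in S}(\x_i-\bar\x_S)(\x_i-\bar\x_S)^\top$. Set
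\[
h=\hat d/8,\qquad \rho(S)=\hat\lambda_S^{1/2}\big(\sqrt{2\log n}+\sqrt p+2\big).
\]

{\it Rule B.} Let $\hat\sigma^2=\min_{i<j\le k+1}\|\x_i-\x_j\|^2/(2p)$ and $\eta=\{\ell/\min(p,\log n)\}^{1/4}$. Set
\[
h^2=\hat\sigma^2(2p+\psi/2),\qquad \rho(S)^2=\hat\sigma^2(1+1/m)\{p+(1+\eta)\psi\}.
\]

\begin{algorithm}[ht]
\caption{\label{alg:new}Clustering by capture followed by the max-min rule}
\begin{algorithmic}[1]
\Statex {\bf Input}: observations $\x_1,\dots,\x_n$ and the number of clusters $k$
\Statex {\bf Output}: a partition $\widehat{\mathscr C}$
\Statex {\it Initialization}
\State Compute $h$. Start with $W=\emptyset$ and no balls.
\Statex {\it For $i=1,\dots,n$}
\State If $\x_i$ lies in an existing ball, go to the next $i$.
\State Otherwise add $i$ to $W$, and let $S=\{j\in W:\|\x_j-\x_i\|\le h\}$.
\State If $|S|\ge m$, create the ball $B(S)$ and delete from $W$ every $j$ with $\x_j\in B(S)$.
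\Statex {\it Final assignment}
\State Assign each $i\notin W$ to the ball whose center is nearest to $\x_i$.
\State If $W\ne\emptyset$, choose $k-b$ max-min seeds within $W$, where $b$ is the number of balls. Assign each $i\in W$ to the nearest of these seeds.
\end{algorithmic}
\end{algorithm}

If the final assignment cannot produce $k$ groups, the output is arbitrary. The order of the data may also be arbitrary, as long as it does not depend on the errors.

The analysis rests on the fact that only the first few members of each cluster ever enter $W$. For an integer $M\ge m$, let the \emph{head} $H_r$ consist of the $\min(n_r,M)$ smallest indices in $C_r$. Call $S$ \emph{admissible for $r$} if $S\subset H_r$ and $|S|\ge m$. The following lemma is deterministic.

\begin{lem}
\label{lem:deterministic}
Suppose that the following conditions hold for all $r\ne s$.
\begin{enumerate}
\item[(a)] $\|\x_i-\x_j\|>h$ whenever $i\in H_r$ and $j\in H_s$.
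\item[(b)] If $n_r\ge M$, then some $m$ observations of $H_r$ are pairwise within distance $h$.
\item[(c)] If $S$ is admissible for $r$, then $B(S)$ contains every observation of $C_r$ and none of $H_s$.
\item[(d)] If $S$ and $S'$ are admissible for $r$ and $s$, then $\|\x_i-\bar\x_S\|<\|\x_i-\bar\x_{S'}\|$ for all $i\in C_r$.
\item[(e)] Among the clusters with fewer than $M$ members, every within-cluster distance is smaller than every between-cluster distance.
\end{enumerate}
Then Algorithm~\ref{alg:new} returns $\mathscr C$, and $|W|\le kM$ at all times.
\end{lem}

The heads are small nonrandom sets, so these conditions can be verified without any loss in the constant. This yields our main theorem.

\begin{thm}
\label{thm:main}
Assume that $\min(p,\log k)=o(\log n)$. Run Algorithm~\ref{alg:new} with Rule A if $p^2<\ell\log n$ and with Rule B otherwise. If $\liminf d/d_*>1$, then the algorithm is clustering consistent, whatever the cluster sizes are. Whp, it computes $O(nk\log^3n)$ distances and at most $k$ largest eigenvalues.
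\end{thm}

\begin{cor}
\label{cor:threshold}
If $2\le k\le n/2$ and $\min(p,\log k)=o(\log n)$, then $d_*$ is the sharp threshold for clustering consistency: the quantity in Theorem~\ref{thm:lower} tends to $1$ if $\liminf\Delta/d_*>1$, and to $0$ if $\limsup\Delta/d_*<1$. Moreover:
\begin{enumerate}
\item[(i)] If $p=o(\log n)$, then $d_*^2=8\sigma^2\log\max(n,k^2)$ for large $n$.
\item[(ii)] Let $\gamma_0\approx10.9$ solve $\gamma_0\log(1+8/\gamma_0)=6$. If $\log k=o(\log n)$, then for large $n$ we have $d_*^2=8\sigma^2\log n$ when $p\le\gamma_0\log n$, and $d_*^2=\sigma^2\psi$ otherwise. If also $p/\log n\to\infty$, then $d_*^2\sim2\sigma^2\sqrt{p\log n}$.
\end{enumerate}
\end{cor}

For a fixed number of equal clusters, the threshold of~\cite{xchen} stays at $8\sigma^2\log n$ until $p$ is of order $n\log n$. Corollary~\ref{cor:threshold} shows that allowing a singleton moves this transition down to $p=\gamma_0\log n$.

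\section{Extension}
\label{sec:extension}

We now let each cluster in~\eqref{eq:model} have its own unknown positive definite covariance matrix. This includes the models of linear and quadratic discriminant analysis. Let $\lambda_r$ be the largest eigenvalue of ${\bm\Sigma}_r$, and let $\lambda_{\max}=\max_r\lambda_r$. Theorem 4 of~\cite{zhang} requires $d^2$ to exceed $32\lambda_{\max}\log n$. Rule A estimates a separate radius for each cluster, so it applies without change. In addition, only the small clusters need to be counted in the term $16\log k$.

\begin{thm}
\label{thm:general}
Assume~\eqref{eq:model} with $p=o(\log n)$, and let $k_0$ be the number of clusters with fewer than $2m$ observations. If
\begin{equation}
\label{eq:general}
\liminf_{n\to\infty}\frac{d^2}{8\lambda_{\max}\log\max(n,k_0^2)}>1,
\end{equation}
then Algorithm~\ref{alg:new} with Rule A is clustering consistent. Parts (i) and (ii) of Theorem~\ref{thm:lloyd} also hold in this model, with $\lambda_{\max}$ in place of $\sigma^2$.
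\end{thm}

The algorithm is given neither $k_0$ nor $\lambda_{\max}$. The $k$-means model is a special case and $k_0\le k$, so Theorem~\ref{thm:lower} shows that the worst-case threshold for $k\le n/2$ is $8\lambda_{\max}\log\max(n,k^2)$. If at most $\sqrt n$ clusters have fewer than $2m$ members, then the constant $8$ suffices for every $k$.

\section{Discussion}
\label{sec:discussion}

Without a balance assumption, the threshold for clustering consistency depends on $k$ and $p$ through the small clusters. It is attained in polynomial time, although Lloyd's iteration and the global $k$-means solution can both fail above it.

Some cases remain open. When both $p$ and $\log k$ are at least of order $\log n$, Theorem~\ref{thm:lower} and the single linkage bound in~\cite{even} show that $d_*$ has the right order, but we have not determined the constant. For $k>n/2$, we prove only sufficiency. We also take $k$ to be known. Finally, the results are asymptotic and we report no numerical study. The value of $m$ was chosen to keep the proofs short, and it has not been tuned for finite samples.

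\appendix
\section{Proofs}

All procedures are scale equivariant, so we take $\sigma=1$, or $\lambda_{\max}=1$ in the general model. Put
\[
L=\log n,\qquad R=\sqrt{2L},\qquad R_+=R+\sqrt p+1.
\]
Inequalities are asserted for large $n$, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform over observations and clusters. We use three standard facts, valid for $t>0$.
\begin{enumerate}
\item[(F1)] An $a$-Lipschitz function $f$ of a standard normal vector satisfies $\Pr(f\ge{\rm E}f+t)\le e^{-t^2/(2a^2)}$~\cite[Theorem 5.6]{boucheron}. In particular, a centered normal vector in $\mathbb R^p$ with covariance at most $v{\bf I}$ has norm at most $\sqrt v(\sqrt p+t)$ with probability at least $1-e^{-t^2/2}$.
\item[(F2)] $\Pr(|\chi_p^2-p|\ge2\sqrt{pt}+2t)\le2e^{-t}$~\cite[Lemma 1]{laurent}.
\item[(F3)] For $N\ge p$, all singular values of an $N\times p$ standard normal matrix are within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$~\cite[Theorem II.13]{davidson}.
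\end{enumerate}
By (F1) with $t=R+1$, whp
\begin{equation}
\label{eq:radius}
\|\e_i\|\le\lambda_{z_i}^{1/2}R_+\le R_+\quad\text{for all }i.
\end{equation}
We work on this event except in the proof of Theorem~\ref{thm:lower}.

When $p=o(L)$, we have $R_+=R+o(R)$. In that case (F1) and a union bound also give the following statement for $v\le2$ and $N\ge1$.
\begin{enumerate}
\item[(U)] In a nonrandom family of at most $Nn^{o(1)}$ centered normal vectors with covariances at most $v{\bf I}$, whp all norms are at most $\sqrt{2v\log N}+o(R)$.
\end{enumerate}
Call distinct clusters $r$ and $s$ \emph{neighbors}, written $r\sim s$, if $\|\bmu_r-\bmu_s\|\le2d$. The open balls of radius $d/2$ about the centers are disjoint. By comparing volumes, each cluster has at most $5^p$ neighbors, which is $n^{o(1)}$ when $p=o(L)$. If $d>2R_+$, then observations or cluster averages from two distinct clusters that are not neighbors are more than $2d-2R_+>d$ apart.

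Finally, let $\Lambda(t)=\{t-p\log(1+t/p)\}/2$. This function is convex and increasing on $[0,\infty)$, with $\Lambda(0)=0$ and $\Lambda(\psi)=L$. Hence $\Lambda(c\psi)\ge cL$ for $c\ge1$, and $\Lambda(c\psi)\le cL$ for $0\le c\le1$. The Chernoff bound gives $\Pr(\chi_p^2\ge p+t)\le e^{-\Lambda(t)}$. From $\Lambda(t)\le\min\{t/2,t^2/(4p)\}$, and from $\log(1+2a+2a^2)\le2a$ with $a=\sqrt{L/p}$, we obtain
\begin{equation}
\label{eq:psi}
\max(2L,2\sqrt{pL})\le\psi\le2\sqrt{pL}+2L.
\end{equation}

\medskip
{\bf Proof of Theorem~\ref{thm:lloyd}.} We prove (i) and (ii) for general covariance matrices. Their hypotheses say that $\liminf d/R$ exceeds $1+\sqrt5$ and $2+\sqrt2$, respectively.

{\it Part (i).} Call an ordered pair $(i,j)$ \emph{bad} if $z_i\sim z_j$ and $2\|\e_i\|+\|\e_j\|\ge d-R_+$. The left side is a $\sqrt5$-Lipschitz function of a standard normal vector, with mean at most $3\sqrt p$. For some fixed $\delta>0$ we have $d-R_+-3\sqrt p\ge(1+\delta)\sqrt5R$. By (F1), a given pair is bad with probability at most $n^{-1-\delta}$. Let
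\[
V=\sum_{(i,j)\ {\rm bad}}\Big(\frac1{n_{z_i}}+\frac1{n_{z_j}}\Big).
\]
Summing over ordered pairs of neighbors gives
\[
{\rm E}V\le n^{-1-\delta}\sum_{r\sim s}(n_s+n_r)\le2\cdot5^pn^{-\delta},
\]
so $V\le n^{-\delta/2}$ whp.

Now choose any seeds, one in each cluster. Suppose that the first assignment sends $\x_i$ to the seed $\x_j$ of another cluster. Comparison with the seed of its own cluster gives $\|\x_i-\x_j\|\le\|\e_i\|+R_+\le2R_+$, so $z_i\sim z_j$. Since also $\|\x_i-\x_j\|\ge d-\|\e_i\|-\|\e_j\|$, the pair $(i,j)$ is bad. The first cells $\hat C_r$ therefore satisfy $|\hat C_r\triangle C_r|\le Vn_r$ for every $r$. All observations of $\hat C_r\cup C_r$ are within $3R_+$ of $\bmu_r$. Hence the updated centroid is within $O(VR)=o(R)$ of $\bar\x_{C_r}$.

Let $\bar\e_r$ be the average error in $C_r$. For $i\in C_r$ and $s\sim r$, the covariances of $\e_i-\bar\e_r$ and $\e_i-\bar\e_s$ are at most ${\bf I}$ and $2{\bf I}$. There are at most $n^{1+o(1)}$ such vectors. By (U), whp
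\[
\|\x_i-\bar\x_{C_r}\|\le R+o(R),\qquad \|\x_i-\bar\x_{C_s}\|\ge d-\sqrt2R-o(R)\ge1.8R.
\]
The second bound also holds for clusters $s\ne r$ that are not neighbors of $r$. Thus the second assignment is $\mathscr C$, and $\mathscr C$ is a fixed point. None of the events used depends on the seeds.

{\it Part (ii).} Let $i_r$ be the smallest index in $C_r$. There are at most $5^pn$ pairs $(r,j)$ with $z_j\sim r$. By (U) applied to $\e_{i_r}-\e_j$, whp every $\x_{i_r}$ is at distance at least $d-\sqrt2R-o(R)>2R_+$ from all observations outside $C_r$. Therefore $D(\x_{i_r})>2R_+$ as long as $C_r$ has no seed, whereas $D\le2R_+$ on each cluster that has a seed. The max-min rule thus picks one seed in each cluster. Part (i) applies because $2+\sqrt2>1+\sqrt5$.

{\it Part (iii), first constant.} We use the facts that the maximum of $N\to\infty$ independent standard normal variables is $(1+o(1))\sqrt{2\log N}$ whp, and that $\Pr\{{\cal N}(0,1)>aR\}=n^{-a^2+o(1)}$ for fixed $a>0$. Fix an arbitrarily small $\delta>0$. Take $p=1$, $k=2$, $\mu_1=0$, $\mu_2=d=(1+\sqrt5-4\delta)R$, and $n_2=\lfloor n^{1/5}\rfloor$. Choose the smallest observation of each cluster as its seed. Whp the seeds are $-R+o(R)$ and $d-R/\sqrt5+o(R)$. The first boundary between the cells is then $(2/\sqrt5-2\delta)R+o(R)$, which is below $t=(2/\sqrt5-\delta)R$.

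Whp, the number of observations of $C_1$ above $t$ is $n^{1-(2/\sqrt5-\delta)^2+o(1)}$, which is of larger order than $n_2$. The average of all observations above $t$ is therefore at most $R+o(R)$. Whenever the boundary is at most $t$, the average of the right cell is at most this value, and the average of the left cell is at most the overall average, which is $o(R)$. Both cells are nonempty, since the boundary lies strictly between the extreme observations. The next boundary is thus at most $R/2+o(R)<t$. By induction, every assignment separates the smallest observation of $C_1$ from the largest.

{\it Part (iii), second constant.} Take $p=1$, $d=(2+\sqrt2-4\delta)R$, $J=\lfloor\sqrt n\rfloor$, and $q=\lfloor(n-n/L)/J\rfloor-3$. Place \emph{sites} at $\nu_j=100d\cdot4^j$ for $j=0,\dots,J$. Each site $j\ge1$ has four clusters, with centers
\[
\nu_j-2d+\sqrt2R,\qquad \nu_j,\qquad \nu_j+d,\qquad \nu_j+2d
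\]
and sizes $1,q,1,1$. Site $0$ has one cluster, centered at $\nu_0$, which holds the remaining $(1+o(1))n/L$ observations. Thus $k=4J+1$, the separation is $d$, and the observations of site $j$ lie within $3d$ of $\nu_j$.

The first $J+1$ max-min seeds fall in distinct sites. From then on, the seed or centroid nearest to an observation is always in its own site, and no centroid leaves its site. Suppose that Lloyd's iteration reaches $\mathscr C$. Then site $0$ has exactly one seed and every other site has exactly four. We show that whp this is impossible.

On a site $j$ that has no seed, $D$ is strictly monotone. Indeed, any seed to its left is within $\nu_j+6d$, while any seed to its right is at distance at least $3\nu_j-6d$. The first seed in a site is therefore one of its two extreme observations, unless it is the initial random seed. Whp, the random seed is not in site $0$, and the range of site $0$ exceeds $(2-\delta)R$. If that site receives only one seed, then $\max D>(2-\delta)R$ at every step. Consequently,
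\begin{equation}
\label{eq:spacing}
\text{any two seeds are more than $(2-\delta)R$ apart.}
\end{equation}

Call a site $j\ge1$ \emph{special} if the following three events occur. The two outer singletons have errors of absolute value at most $\delta R/2$. The largest and smallest errors in the cluster of size $q$ are within $\delta R/2$ of $R/\sqrt2$ and $-R/\sqrt2$. The singleton centered at $\nu_j+d$ has its error in $[-R/\sqrt2,-R/\sqrt2+\delta R]$. The sites are special independently, each with probability $n^{-(1/\sqrt2-\delta)^2+o(1)}$, which is of larger order than $1/J$. Hence whp there is a special site, and the first such site does not contain the random seed.

Measure positions in that site from $\nu_j$. Its first two seeds are the outer singletons, whose midpoint is within $\delta R/2$ of $R/\sqrt2$. Its third seed is the observation nearest to this midpoint. The largest observation of the cluster of size $q$ is within $\delta R$ of the midpoint, so the third seed is within $3\delta R/2$ of $R/\sqrt2$. All remaining observations of the site lie in $[-R/\sqrt2-\delta R/2,\ d-R/\sqrt2+\delta R]$. For small $\delta$, their distances to the third seed are at most
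\[
\max\{\sqrt2R+2\delta R,\ d-\sqrt2R+5\delta R/2\}=(2-3\delta/2)R.
\]
A fourth seed in this site would contradict~\eqref{eq:spacing}. \qed

{\bf Proof of Theorem~\ref{thm:lower}.} By passing to subsequences, we may assume that the same term attains the maximum in~\eqref{eq:threshold} for all $n$. Increasing $\Delta$ shrinks $\Theta(\Delta)$, so we may also assume that $\Delta^2=(1-4\delta)d_*^2$ for a fixed $\delta\in(0,1/4)$. It suffices to give a prior on $\Theta(\Delta)$ under which the best probability of success tends to zero.

Each prior leads to the following selection problem; see~\cite{butucea}. Let $A$ be a uniformly random subset of $\{1,\dots,N\}$ of size $a$. Given $A$, let $Y_1,\dots,Y_N$ be independent, with law $Q$ on $A$ and law $P$ off $A$. Suppose that $dQ/dP$ is a strictly increasing function of a statistic $T$ with a continuous distribution. The posterior probability of $A$ is proportional to $\prod_{j\in A}(dQ/dP)(Y_j)$, so the best rule selects the $a$ largest values of $T(Y_j)$. It succeeds only if $\min_{j\in A}T(Y_j)>\max_{j\notin A}T(Y_j)$. Hence, for every $t$ and every estimator $\hat A$,
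\begin{equation}
\label{eq:selection}
\Pr(\hat A=A)\le Q(T>t)^a+P(T\le t)^{N-a}.
\end{equation}
In each case below, $\mathscr C$ determines $A$. The observations not used in the $Y_j$ have fixed labels and centers, so they carry no information about $A$. Let ${\bm v}$ be a fixed unit vector.

{\it Case 1: $d_*^2=8L$.} Use $k-2$ observations as distant singletons, and put the other two centers at ${\bm 0}$ and $\Delta{\bm v}$. Fix one observation in the cluster at ${\bm 0}$. Of the other $N=n-k+1$ observations, a random set $A$ of size $a=\lfloor N/2\rfloor$ has center $\Delta{\bm v}$, and the rest have center ${\bm 0}$. Take $T(\x)=\langle{\bm v},\x\rangle$ and $t=\Delta/2$. Then $Q(T\le t)=P(T>t)=n^{-1+4\delta+o(1)}$. Both $a$ and $N-a$ are of order $n$, so the right side of~\eqref{eq:selection} tends to zero.

{\it Case 2: $d_*^2=16\log k$.} Here $k\ge\sqrt n$. Let $a=\lfloor(k-1)/3\rfloor$, $N=2a$, and ${\bm\nu}_j=3j\Delta{\bm v}$. If $j\notin A$, observations $2j-1$ and $2j$ form one cluster with center ${\bm\nu}_j$. If $j\in A$, they are singletons with centers ${\bm\nu}_j-\Delta{\bm v}/2$ and ${\bm\nu}_j+\Delta{\bm v}/2$. This uses $4a\le2n/3$ observations and $3a$ clusters. The remaining observations form $k-3a\in\{1,2,3\}$ distant clusters. Take
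\[
Y_j=(\x_{2j-1}-{\bm\nu}_j,\ \x_{2j}-{\bm\nu}_j),\qquad T(Y_j)=\langle{\bm v},\x_{2j}-\x_{2j-1}\rangle/\sqrt2.
\]
Then $T$ is ${\cal N}(0,1)$ under $P$ and ${\cal N}(\Delta/\sqrt2,1)$ under $Q$, and $dQ/dP=\exp(\Delta T/\sqrt2-\Delta^2/4)$. With $t=\Delta/(2\sqrt2)$, we get $Q(T\le t)=P(T>t)=k^{-1+4\delta+o(1)}$. Since $a=N-a$ is of order $k$, the right side of~\eqref{eq:selection} tends to zero.

{\it Case 3: $d_*^2=\psi$.} Here $\psi\ge8L$, so $p\ge9L$ by~\eqref{eq:psi}. Use $k-2$ distant singletons. Among the other $N=n-k+2$ observations, one random observation is a singleton with center $\Delta{\bm U}$, where ${\bm U}$ is uniform on the unit sphere, and the rest have center ${\bm 0}$. Thus $a=1$. The ratio $(dQ/dP)(\x)=e^{-\Delta^2/2}{\rm E}\cosh(\Delta\|\x\|U_1)$ is strictly increasing in $T=\|\x\|^2$. Let $t=p+(1-3\delta)\psi$. Under $Q$, the statistic $T$ has mean $t-\delta\psi$ and variance $2p+4\Delta^2=o(\psi^2)$. Hence $Q(T>t)\to0$.

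It remains to show that $N\Pr(\chi_p^2>t)\to\infty$. Let $u=(1-2\delta)\psi$, and let $f$ and $g$ be the densities of $\chi_p^2$ and $(1+u/p)\chi_p^2$. For $|w|<\delta\psi$, direct calculation and convexity give
\[
\frac{f(p+u+w)}{g(p+u+w)}=e^{-\Lambda(u)-w\Lambda'(u)}\ge e^{-\Lambda(u+w)}\ge n^{-1+\delta}.
\]
The density $g$ has mean $p+u$ and variance $2(p+u)^2/p\le4p+4\psi^2/p=o(\psi^2)$. It therefore gives mass $1-o(1)$ to the interval $|w|<\delta\psi$, on which $p+u+w>t$. Thus $\Pr(\chi_p^2>t)\ge n^{-1+\delta}/2$. Since $N\ge n/2$, the proof is complete. \qed

{\bf Proof of Lemma~\ref{lem:deterministic}.} We show by induction that three statements hold after each index is processed. First, the existing balls come from sets that are admissible for distinct clusters, which we call \emph{captured}. Second, $W$ consists exactly of the processed indices of the uncaptured clusters. Third, each uncaptured cluster has fewer than $M$ processed indices.

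Let the next index be $i\in C_r$. If $r$ is captured, then $i$ is skipped by (c). Otherwise $i\in H_r$ by the third statement. By (c), $\x_i$ lies in no existing ball, so $i$ enters $W$. By (a), the set $S$ of Step 3 is contained in $H_r$. If $|S|\ge m$, then $r$ becomes captured, and by (c) Step 4 deletes exactly the waiting indices of $C_r$. If $|S|<m$, we must check that $i$ is not the $M$th index of $C_r$. If it were, then all $m$ indices in (b) would have been processed. When the last of them arrived, all were in $W$ and hence in the set of Step 3, so $r$ would have been captured. This completes the induction and shows that $|W|\le kM$.

At the end, the complement of $W$ is the union of the $b$ captured clusters, and Step 5 labels it correctly by (d). The set $W$ is the union of the other $k-b$ clusters, each of size less than $M$. By (e), $D$ is larger on a cluster without a seed than on a cluster with one. Step 6 therefore picks one seed in each of these clusters, and by (e) again its assignment is correct. \qed

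{\bf Proof of Theorem~\ref{thm:main}.} By passing to subsequences, we may assume that the same rule is used for all $n$. Since $\log m=o(L)$, the quantity $\alpha=\min(p,\ell)$ is $o(L)$. If $p^2<\ell L$, then $p\le\max(\alpha,\sqrt{\alpha L})=o(L)$. If $p^2\ge\ell L$, then $\ell\le\max(\alpha,\alpha^2/L)=o(L)$ and $\ell/p\le\sqrt{\ell/L}\to0$. In both cases we verify the conditions of Lemma~\ref{lem:deterministic} whp with some $M\le2m$. The operation count then follows, since each observation is compared with at most $k$ balls and $kM$ waiting observations, and the other steps use $O(nk)$ distances.

\medskip
{\it Rule A.} We allow general covariance matrices and assume only $p=o(L)$ and~\eqref{eq:general}. The latter follows from $\liminf d/d_*>1$ in the $k$-means model. For some fixed $\delta>0$,
\begin{equation}
\label{eq:margin}
d\ge2(1+\delta)R,\qquad d\ge4(1+\delta)\sqrt{\log\max(k_0,1)}.
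\end{equation}
Let $M=m+\lceil L\rceil$.

We first bound $h$. Each time a max-min seed is chosen, some cluster has no seed yet, so $\hat d\ge d-2R_+\ge\delta R$. At the end, either two seeds share a cluster or every cluster has a seed. In both cases $\hat d\le d+2R_+\le2d$. Hence
\[
\delta R/8\le h\le d/4.
\]

{\it Condition (a).} There are at most $k5^pM^2\le n^{1+o(1)}$ pairs of indices from the heads of neighboring clusters. By (U) and~\eqref{eq:margin}, whp their distances are all at least $d-\sqrt2R-o(R)\ge(1-1/\sqrt2)d>d/4$. For clusters that are not neighbors, the distances exceed $d$.

{\it Condition (b).} Let $\tau=\sqrt p+L^{1/4}$, so that $2\tau\le h$. By (F1), $\Pr(\|\e_i\|>\tau)\le e^{-\sqrt L/2}$. The probability that a given head contains $\lceil L\rceil$ such indices is at most $(Me^{-\sqrt L/2})^{\lceil L\rceil}\le n^{-2}$. Hence whp every head of size $M$ has $m$ observations within $\tau$ of their center.

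{\it Conditions (c) and (d).} Consider a head of size $N\in[m,M]$. Apply (F1) and (F3) with $t=2\sqrt L$, and take a union bound over the clusters. Since $\sqrt{L/N}\le1/L$, whp
\[
\Big\|\frac1N\sum_{i\in H_r}\e_i\Big\|=O(\lambda_r^{1/2}/L),\qquad
\Big\|\frac1N\sum_{i\in H_r}\e_i\e_i^\top-{\bm\Sigma}_r\Big\|_{\rm op}=O(\lambda_r/L)
\]
for all such heads. An admissible set $S$ omits at most $\lceil L\rceil$ indices of $H_r$, and $\|\e_i\|^2=O(\lambda_rL)$ on $H_r$ by~\eqref{eq:radius}. Averaging over $S$ instead of $H_r$ therefore changes the two averages by $O(\lambda_r^{1/2}L^{3/2}/m)$ and $O(\lambda_rL^2/m)$. It follows that, for all admissible sets simultaneously,
\[
\|\bar\x_S-\bmu_r\|=O(\lambda_r^{1/2}/L),\qquad
\hat\lambda_S=\lambda_r\{1+O(1/L)\},\qquad
\rho(S)=\lambda_r^{1/2}\{R_++1+o(1)\}.
\]
By~\eqref{eq:radius} and~\eqref{eq:margin}, for $i\in C_r$ and $j\notin C_r$,
\[
\|\x_i-\bar\x_S\|\le\lambda_r^{1/2}\{R_++o(1)\}\le\rho(S)<R_++2<d-R_+-o(1)\le\|\x_j-\bar\x_S\|.
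\]
This proves (c). It also proves (d), because the value $R_++2$ is the same for all clusters.

{\it Condition (e).} We may assume that $k_0\ge1$. Among the clusters with fewer than $M$ members, there are at most $k_0(1+5^p)M^2$ pairs of indices from the same cluster or from neighboring clusters. By (U) and~\eqref{eq:margin}, whp all these pairs satisfy
\[
\|\e_i-\e_j\|\le2\sqrt{\log k_0}+o(R)<d/2.
\]
Thus the within-cluster distances are below $d/2$, and the between-cluster distances are above $d/2$.

\medskip
{\it Rule B.} Now the covariances are ${\bf I}$, $\ell\to\infty$, and $\ell=o(\min(p,L))$. In particular, $\eta\to0$, $\eta L\to\infty$, and $k=n^{o(1)}$. For some fixed $\delta>0$, we have $d\ge2(1+\delta)R$ and $d^2\ge(1+2\delta)\psi$. By~\eqref{eq:psi}, $\sqrt{p\ell}\le\eta^2\psi$. Let $M=m$. The only admissible sets are then the heads $H_r$ with $n_r\ge m$. For these clusters write $\bar\x_{H_r}=\bmu_r+{\bm e}_r$.

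Consider the following three kinds of vectors:
\begin{itemize}
\item $\x_i-\x_j$, for $i<j$ in $H_1\cup\dots\cup H_k\cup\{1,\dots,k+1\}$;
\item $\x_j-\bar\x_{H_r}$, for $n_r\ge m$ and $j\in H_s$ with $s\ne r$;
\item $\sqrt m\,{\bm e}_r$, for $n_r\ge m$.
\end{itemize}
There are $O(e^{2\ell})$ of them. Each is a vector ${\bm y}\sim{\cal N}(\bth,v{\bf I})$ with $v\le2$, where $\bth={\bm 0}$ or $\|\bth\|\ge d$. By (F2) with $t=3\ell$ and the normal tail bound for $\langle\bth,{\bm y}-\bth\rangle$, whp all of them satisfy
\[
\|{\bm y}\|^2=vp+\|\bth\|^2+O(\sqrt{p\ell}+\|\bth\|\sqrt\ell).
\]
Since $\sqrt\ell=o(d)$, this gives
\begin{equation}
\label{eq:norms}
\|{\bm y}\|^2=vp+O(\sqrt{p\ell})\ \text{ if }\bth={\bm 0},\qquad
\|{\bm y}\|^2\ge vp+(1+\delta)\psi\ \text{ otherwise}.
\end{equation}
Two of the first $k+1$ observations share a cluster, so~\eqref{eq:norms} gives $\hat\sigma^2=1+O(\sqrt{\ell/p})$. Hence $|\hat\sigma^2-1|(p+\psi)=O(\eta^2\psi)$, and
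\begin{equation}
\label{eq:tuning}
h^2=2p+\psi/2+o(\psi),\qquad \rho(S)^2=(1+1/m)\big[p+\{1+\eta+O(\eta^2)\}\psi\big].
\end{equation}

{\it Conditions (a), (b) and (e).} By~\eqref{eq:norms} and~\eqref{eq:tuning}, distances within a head are below $h$, and distances between heads are above $h$. A cluster with fewer than $M$ members equals its head. This proves all three conditions.

{\it Condition (c).} By~\eqref{eq:norms} with $v=1+1/m$ and~\eqref{eq:tuning}, the ball $B(H_r)$ contains no observation of another head. For $i\in C_r$, the vector $\x_i-\bar\x_{H_r}$ is centered normal with covariance $(1-1/m){\bf I}$ or $(1+1/m){\bf I}$. Its squared norm exceeds $(1+1/m)\{p+(1+\eta/2)\psi\}$ with probability at most $n^{-1-\eta/2}$. By a union bound and~\eqref{eq:tuning}, whp each ball $B(H_r)$ contains its whole cluster.

{\it Condition (d).} Let $i\in C_r$ and $s\ne r$ with $n_r,n_s\ge m$, and put $\bth=\bmu_r-\bmu_s$. Then
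\begin{equation}
\label{eq:difference}
\|\x_i-\bar\x_{H_s}\|^2-\|\x_i-\bar\x_{H_r}\|^2
=\|\bth\|^2+2\langle\bth,\e_i-{\bm e}_s\rangle+\big(\|{\bm e}_s\|^2-\|{\bm e}_r\|^2\big)+2\langle\e_i,{\bm e}_r-{\bm e}_s\rangle.
\end{equation}
There are at most $nk=n^{1+o(1)}$ pairs $(i,s)$, and $\e_i-{\bm e}_s\sim{\cal N}({\bm 0},(1+1/m){\bf I})$. Hence whp $\langle\bth,\e_i-{\bm e}_s\rangle\ge-(1+o(1))R\|\bth\|$ for all of them. The term in parentheses is $o(\psi)$ by~\eqref{eq:norms}.

For the last term, let ${\bm w}={\bm e}_r-{\bm e}_s-1\{i\in H_r\}\e_i/m$. This vector is independent of $\e_i$ and has covariance at most $(2/m){\bf I}$. With probability at least $1-2n^{-4}$, we have both $\|{\bm w}\|\le\sqrt{2/m}(\sqrt p+2R)$ and $\langle\e_i,{\bm w}\rangle\ge-2R\|{\bm w}\|$. By~\eqref{eq:psi}, whp all pairs therefore satisfy
\[
\langle\e_i,{\bm e}_r-{\bm e}_s\rangle\ge\langle\e_i,{\bm w}\rangle\ge-O(\psi/\sqrt m).
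\]
The right side of~\eqref{eq:difference} is thus at least
\[
\|\bth\|\{\|\bth\|-(2+o(1))R\}-o(\psi)\ge\Big\{\frac{\delta}{1+\delta}-o(1)\Big\}d^2>0.
\]
This proves (d), and Lemma~\ref{lem:deterministic} gives the conclusion. \qed

{\bf Proof of Corollary~\ref{cor:threshold}.} Theorem~\ref{thm:main} holds along every sequence of models in $\Theta(\Delta)$, and hence uniformly over $\Theta(\Delta)$. Together with Theorem~\ref{thm:lower}, this proves the first statement. Part (i) follows from~\eqref{eq:psi}. For (ii), put $\gamma=p/L$. Then $\psi\le8L$ if and only if $\Lambda(8L)\ge L$, that is, $\gamma\log(1+8/\gamma)\le6$. The left side is increasing in $\gamma$. The last assertion again follows from~\eqref{eq:psi}. \qed

{\bf Proof of Theorem~\ref{thm:general}.} The analysis of Rule A in the proof of Theorem~\ref{thm:main} was carried out under exactly these assumptions. Parts (i) and (ii) of Theorem~\ref{thm:lloyd} were also proved for general covariance matrices with $\lambda_{\max}=1$. \qed

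\end{document}
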